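# A matching exponent for the OBDD-size of the hardest bit of integer multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Boolean functions $\mathrm{Mul}^n_k$, the $2n$ output bits of the product of two $n$-bit natural numbers. We give one variable ordering under which every output bit has an OBDD of size $O(2^{4n/3})$. We also show that bit $k=\lfloor 11n/9\rfloor$ needs size $2^{4n/3}/n^{O(1)}$ under every ordering. This determines, up to a polynomial factor, the OBDD-size of the hardest output bit and of the whole multiplier. The previously published bounds are $\Omega(2^{n/2})$ and $O(2^{3n/2})$ for the hardest bit.

## 1 Introduction

An *ordered binary decision diagram* (OBDD) is a directed acyclic graph with one root and two sinks, labeled 0 and 1. Each non-sink node tests a variable and has one outgoing edge for each value. Along every path the tests follow a fixed *variable ordering* $\pi$. An input selects a path from the root to a sink, and the label of that sink is the output. We write $\mathcal B_\pi(f)$ for the smallest OBDD computing $f$ under $\pi$, $|\mathcal B_\pi(f)|$ for its number of nodes, and $|\mathcal B(f)|=\min_\pi|\mathcal B_\pi(f)|$.

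Let $\mathrm{Mul}^n_k$ be the bit of weight $2^k$ in the product of two $n$-bit numbers. Bryant [4] proved in 1986 that under every ordering some output bit needs $2^{n/8}$ nodes. Later work concentrated on the middle bit $\mathrm{Mul}^n_{n-1}$. For this bit, Bryant [5] proved the lower bound $2^{n/8}$, and Woelfel [12] improved it to $\Omega(2^{n/2})$ by universal hashing. Amano and Maruoka [1] gave the upper bound $O(2^{6n/5})$, which Sauerhoff [9] showed to be tight for the pairwise ascending ordering. For an arbitrary output bit, the upper bound in [1] is $O(2^{3n/2})$. Bollig [3] proved an exponential lower bound for the most significant bit.

These results place the exponent of the hardest bit between $n/2$ and $3n/2$. Qin [8] calls $s(n)$ a *matching exponent* if the size is $2^{s(n)}$ up to a polynomial factor. That paper asks for a concrete one for the middle bit, and studies the case where one operand has exactly two ones.

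In this paper we find the matching exponent for Bryant's original problem, with unrestricted operands and all output bits. Let $\pi_0$ be the ordering
$$x_0,\ y_{n-1},\ x_1,\ y_{n-2},\ \dots,\ x_{n-1},\ y_0,$$
which reads the operands in opposite directions. We prove (Theorem 3.6 and Corollary 4.2)
$$|\mathcal B_{\pi_0}(\mathrm{Mul}^n_k)|\le 76\cdot2^{4n/3}+2\ \text{ for all }k,\qquad |\mathcal B(\mathrm{Mul}^n_{\lfloor 11n/9\rfloor})|\ge \frac{2^{4n/3}}{n^{O(1)}}.$$
Thus the exponent of the multiplier is $4n/3$, whether the outputs share an ordering or each chooses its own. The middle bit is often called the hardest bit [11], because the other bits reduce to it when the operands may be lengthened. For operands of the same length, our lower bound and [1] show that it is exponentially easier than the hardest bit.

The lower bounds in [5, 8, 12] fix one operand. We keep both operands variable and show that an OBDD must remember almost all of the first $4n/3-O(\log n)$ bits it reads. The use of collision probabilities for multiplication goes back to Woelfel [12]. Our analytic tools are due to Selberg (see [7]), Gallagher [6] and Shiu [10]. The upper bound counts cells of a line arrangement, a method known from the enumeration of Sturmian words [2].

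## 2 Preliminaries

**Definition 2.1.** Let $(L,R)$ be a partition of the variables of $f$. Assignments $l$ to $L$ and $r$ to $R$ are called *left* and *right assignments*, and together they form the input $l\cdot r$. The *subfunction* of $l$ is $r\mapsto f(l\cdot r)$. We write $\mathrm{Width}(R;f)$ for the number of distinct subfunctions.

This is the largest size of a fooling set in the sense of [8]. Its relation to size is standard.

**Lemma 2.1.** Let $R$ consist of a variable $v$ and all variables after it in $\pi$. Then $\mathcal B_\pi(f)$ has at least $\mathrm{Width}(R;f)$ nodes, and at most $\mathrm{Width}(R;f)$ of them test $v$.

*Proof.* Left assignments with different subfunctions lead to different nodes. In the smallest OBDD, the nodes testing $v$ compute different subfunctions. ∎

We call $\{x_0,\dots,x_{n-1}\}$ and $\{y_0,\dots,y_{n-1}\}$ the two *rows*. For a set $T$ of variables, $T_x$ and $T_y$ are its parts in the two rows, identified with their index sets. The set $T[a,b)$ consists of the variables of $T$, from both rows, with index in $[a,b)$.

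Unless stated otherwise, $z=(x,y)$ is a uniformly random input. The symbols $\mathbb E_T$ and $\Pr_T$ average over the bits in $T$ only. A *$T$-resampling* $z'=(x',y')$ of $z$ replaces the bits in $T$ by fresh random bits.

Put $e(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$ and $a^+=\max(a,0)$, and let $\|\xi\|$ be the distance from $\xi$ to the nearest integer. For $h\ne0$, let $2^{\nu(h)}$ be the largest power of two dividing $h$. If $w$ is uniform on $\{0,\dots,2^i-1\}$, summing a geometric series gives
$$|\mathbb E\,e(\xi w)|\le 2^{-i-1}/\|\xi\|.\tag{1}$$

We use two published results.

**Lemma 2.2** (Selberg; see [7, Chapter 1]). For every arc $I\subset\mathbb R/\mathbb Z$ and integer $H\ge1$, there are real trigonometric polynomials $P^-\le 1_I\le P^+$ of degree at most $H$ with constant coefficients $|I|\pm1/(H+1)$ for $P^\pm$. All their coefficients have absolute value at most $|I|+1/(H+1)$.

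**Lemma 2.3** (Shiu [10]). Let $d(w)$ be the number of divisors of $w$. If $X\ge 2$ and $X^{1/10}<Y\le X$, then $\sum_{X-Y<w\le X}d(w)=O(Y\log X)$.

## 3 Upper and lower bound analysis

**Definition 3.1.** Let $x=\sum x_i2^i$ and $y=\sum y_j2^j$. For the output bit $k=m-1$, the *phase* of $z=(x,y)$ is
$$\theta(z)=xy/2^m \bmod 1 .$$
Thus $\mathrm{Mul}^n_{m-1}(z)=1$ exactly when $\theta(z)\in[1/2,1)$.

### 3.1 A lower bound

In this subsection and the appendix, $n$ is a sufficiently large multiple of 9, and
$$t=2n/9,\qquad m=n+t,\qquad f=\mathrm{Mul}^n_{m-1},\qquad \gamma=\lceil C\log_2n\rceil .$$
The absolute constant $C$ is chosen in Lemma 3.2. We write $A\lesssim B$ if $A\le n^cB$ for an absolute constant $c$ that does not depend on $C$. Fix any partition $(L,R)$ with
$$|R|=2n/3+6\gamma .$$

We will choose a precision $2^{-q}$ and show that a typical subfunction almost determines the phases to this precision. The slopes of the phase then reveal the left variables that interact with $R$. The other left variables only rotate the phase, and the amount of rotation reveals them.

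**Definition 3.2.** For an integer $q\in[n/3-\gamma,\,2n/3]$, let $G_q$ be the graph joining $x_i$ and $y_j$ when $m-q\le i+j<m$. The *window* of a variable with index $j$ is the interval $[m-q-j,\,m-j)$, so its neighbors are the variables of the other row with index in its window. Let $N(T)$ be the set of variables with a neighbor in $T$, and let $N[T]=T\cup N(T)$. Define
$$U_q=L\setminus N(R).$$

Every $N(T)$ is a union of $O(1)$ intervals of indices. Hence $U_q\subseteq U_{q-1}$ and $|U_{q-1}\setminus U_q|=O(1)$. Let $\tilde\theta(z)$ be the sum of $x_iy_j2^{i+j-m}$ over the edges of $G_q$. Terms with $i+j\ge m$ are integers, and the weights with $i+j<m-q$ sum to at most $n2^{-q}$. Therefore
$$\|\theta(z)-\tilde\theta(z)\|\le n2^{-q}.\tag{2}$$

**Definition 3.3.** A variable is *low* if its index is less than $t$, and *high* if its index is at least $m-q$. Let $Z_1$ consist of the low $x$-variables and the high $y$-variables. Let $Z_2$ consist of the high $x$-variables and the low $y$-variables. A set is *oriented* if it is disjoint from $Z_1$ or disjoint from $Z_2$.

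Note that $Z_1\cap Z_2=\emptyset$. The following three claims are proved in Appendix A. The first one chooses the precision.

**Claim 1.** There is an integer $q\in[n/3-\gamma,\,2n/3]$ such that $U=U_q$ and $\kappa=q-|U|$ satisfy
$$\kappa\ge0,\qquad |U[0,t-\mu)|\le q-\mu,\qquad |U[m-\nu,n)|\le\nu\qquad(0\le\mu,\nu\le q),\tag{3}$$
and one of the following holds.

- (a) $q=n/3-\gamma$.
- (b) $R$ contains an oriented set $S_1$ with $|S_1|\ge q+2\kappa+3\gamma$.
- (c) $q\le2t$, $\kappa=O(1)$, and $R$ contains oriented sets $S_1,S_2$ with $N[S_1]\cap N[S_2]=\emptyset$, $|S_1|\ge t+2\gamma$ and $|S_1|+|S_2|\ge q+4\gamma$.

Fix this $q$, and put $H=2^{q-1}$ and $\varepsilon=n^62^{-q}$. The second claim says that different assignments to $U$ usually give different rotations.

**Claim 2.** If $z'$ is a $U$-resampling of $z$ and $\lambda\ge1$, then
$$\Pr\big[\|\theta(z)-\theta(z')\|\le\lambda2^{-q}\big]\lesssim\lambda2^{-|U|}.$$

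The third claim bounds Fourier coefficients. Define
$$\Phi_S(h)=\mathbb E\,|\mathbb E_S\,e(h\theta)|^2,\qquad \omega(h)=2^{(\nu(h)-t)^+}\max(1,2^t/|h|).$$

**Claim 3.** If $S$ is oriented, $g\ge0$ and $0<|h|\le H$, then
$$\Phi_S(h)\lesssim 2^{g-|S|}\omega(h)+2^{-g}\,2^{\nu(h)}/|h| .$$

We also need a divisor estimate. Let $|w|_m$ be the distance from $w$ to the nearest multiple of $2^m$. Put $K(w)=\min(1,2^t/|w|_m)$, with $K(w)=1$ if $|w|_m=0$. By (1), $|\mathbb E\,e(wx/2^m)|\le K(w)$.

**Lemma 3.1.** For every integer $c$,
$$\sum_{0<|h|\le2^q}\ \sum_{|b|<2^n}K(hb+c)\lesssim2^q .$$

*Proof.* The terms with $b=0$ contribute $O(2^q)$. The other products satisfy $0<|hb|<2^{q+n}$. Cut the positive and negative parts of this range into blocks of $2^t$ consecutive integers. By Lemma 2.3, each block contains $hb$ for $O(n2^t)$ pairs $(h,b)$. Within one period of length $2^m$, the maxima of $K(\cdot+c)$ over the blocks sum to $O(n)$. There are $O(2^{q-t})$ periods. ∎

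We now show that, for most left assignments, the phase visits a given arc of length $\varepsilon$ with nearly the expected frequency.

**Lemma 3.2.** If $C$ is large enough, then for every arc $I$ of length $\varepsilon$ and every $R'\subseteq R$ with $|R\setminus R'|\le2$,
$$\mathbb E\,\big|\Pr\nolimits_{R'}[\theta\in I]-\varepsilon\big|=O(n^{-5}\varepsilon).$$

*Proof.* By Jensen's inequality, we may replace $R'$ by any subset $S$. We find an $S$ for which the left side is $O(n2^{-q})$ plus a term that is $\lesssim2^{-\gamma/2}\varepsilon$. This suffices for large $C$.

*Case 1: (a) holds.* Take $S\subseteq R'$ of size $n/3$ within one row, say the $y$-row. Let $P(\xi)=\sum c_he(h\xi)$ be either polynomial of Lemma 2.2 for $I$, so $c_h=O(\varepsilon)$. Let $y'$ be an $S$-resampling of $y$. Averaging over $x$ gives
$$\mathbb E\,|\mathbb E_SP(\theta)-c_0|^2\le O(\varepsilon^2)\sum_{0<|h|,|h'|\le H}\mathbb E\,K(hy-h'y').$$
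Each value of $y-y'$ has probability at most $2^{-|S|}$. By Lemma 3.1, the terms with $h=h'$ sum to $\lesssim2^{q-|S|}=2^{-\gamma}$.

For $h\neq h'$, write $hy-h'y'=(h-h')y+h'(y-y')$. Fix $h'$ and the bits of $y,y'$ in $S$. Then $y-y'$ is fixed, and $y$ is uniform on $2^{n-|S|}$ values. By Lemma 3.1, the sum over $h$ is $\lesssim2^{q+|S|-n}$. Summing over $h'$ gives $\lesssim2^{2q+|S|-n}=2^{-2\gamma}$. Since $P^-\le1_I\le P^+$, the required bound follows.

*Case 2: (b) or (c) holds.* In (b), put $S_2=\emptyset$. Delete from $S_1,S_2$ the at most two variables outside $R'$, and let $S=S_1\cup S_2$. We first show that
$$\Lambda:=\sum_{0<|h|\le H}\Phi_{S_1}(h)\Phi_{S_2}(h)\lesssim2^{-\kappa-\gamma}.\tag{4}$$
Grouping the integers $h$ by $\nu(h)$ gives
$$\sum_{0<|h|\le H}\frac{2^{\nu(h)}}{|h|}\lesssim1,\qquad \sum_{0<|h|\le2^s}\omega(h)\lesssim2^s\quad(t\le s\le q).$$
In (b), Claim 3 with $g=\kappa+\gamma$ now gives (4).

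In (c), use $g=\gamma$. For $|h|\le2^t$, bound $\Phi_{S_2}$ by 1. These terms sum to $\lesssim2^{\gamma+t-|S_1|}+2^{-\gamma}\lesssim2^{-\gamma}$. For larger $|h|$, Claim 3 and $\Phi\le1$ give
$$\Phi_{S_1}(h)\Phi_{S_2}(h)\lesssim2^{2\gamma-|S|}2^{2(\nu(h)-t)^+}+2^{-\gamma}2^{\nu(h)}/|h| .$$
As $\nu(h)\le q\le2t$, we have $2(\nu(h)-t)^+\le\nu(h)$. So these terms sum to $\lesssim2^{2\gamma+q-|S|}+2^{-\gamma}\lesssim2^{-\gamma}$. This proves (4).

Next we separate the roles of $S_1$, $S_2$ and $U$. For $i=1,2$, let $z^i$ agree with $z$ on $N[S_i]$ and have fresh random bits elsewhere. The sets $N[S_1]$, $N[S_2]$ and $U$ are disjoint. Hence $z^1,z^2$ are independent uniform inputs that do not involve the bits of $z$ in $U$. Put
$$\tau=\tilde\theta(z)-\tilde\theta(z^1)-\tilde\theta(z^2).$$
An edge meeting $S_i$ contributes equally to $\tilde\theta(z)$ and $\tilde\theta(z^i)$, so $\tau$ does not depend on the bits of $z$ in $S$. By (2), $\theta(z)$ is within $3n2^{-q}$ of $\theta(z^1)+\theta(z^2)+\tau$.

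Take $P^+$ for the arc $I$ enlarged by $3n2^{-q}$ at each end, and $P^-$ for $I$ shrunk by the same amount. Then $\Pr_S[\theta\in I]$ lies between the two values of
$$\mathbb E_SP\big(\theta(z^1)+\theta(z^2)+\tau\big)=\varepsilon+O(n2^{-q})+\psi(\tau),\qquad P=P^\pm,$$
where, with $c_h$ the coefficients of $P$,
$$\psi(\xi)=\sum_{0<|h|\le H}c_h\ \mathbb E_{S_1}e(h\theta(z^1))\ \mathbb E_{S_2}e(h\theta(z^2))\ e(h\xi).$$
The polynomial $\psi$ does not depend on the bits of $z$ in $U$. By Parseval's identity and independence, $\mathbb E\|\psi\|_2^2=O(\varepsilon^2\Lambda)$.

Cut the circle into $2^q$ equal arcs $J$, and let $p_J=\Pr_U[\tau\in J]$. By (2) and Claim 2 with $\lambda=2n+1$, we have $\mathbb E\sum_Jp_J^2\lesssim2^{-|U|}$. As in Gallagher's proof of the large sieve [6],
$$\sum_J\sup_J|\psi|^2\le2^q\|\psi\|_2^2+2\|\psi\|_2\|\psi'\|_2=O(2^q\|\psi\|_2^2).$$
The Cauchy–Schwarz inequality and (4) now give
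$$\mathbb E|\psi(\tau)|\le\mathbb E\sum_Jp_J\sup_J|\psi|\lesssim\varepsilon(2^\kappa\Lambda)^{1/2}\lesssim2^{-\gamma/2}\varepsilon.\qquad∎$$

The next lemma turns these visits into information about the left assignment.

**Lemma 3.3.** There is a set $\mathcal G$ of at least $2^{|L|}/65$ left assignments, and a labeling of $\mathcal G$ with $n^{O(1)}$ labels, with the following property. If $l,l'\in\mathcal G$ have the same label and the same subfunction, then

1. $\|\theta(l'\cdot r)-\theta(l\cdot r)\|\le2n\varepsilon$ for all $r$, and
2. $l$ and $l'$ agree outside $U$.

*Proof.* Since $|R|>2t$, some variable of $R$ is not low. By symmetry let it be $y_s$. Put $J=\{x_{m-s-1},\dots,x_{m-s-6}\}$, and call the values $0,1,0,0,0,0$ on these variables the *pattern*. On an input with the pattern, changing $y_s$ from 0 to 1 increases the phase by an amount in $[1/4,\,1/4+1/64)$.

Let $I^+=[0,\varepsilon)$, $I^-=[-\varepsilon,0)$ and $\eta=1/(20n)$. Let $\mathcal G$ consist of the $l$ that follow the pattern on $J\cap L$ and satisfy
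$$\big|\Pr\nolimits_{r\in Q}[\theta(l\cdot r)\in I^\pm]-\varepsilon\big|\le\eta\varepsilon\tag{5}$$
for every subcube $Q$ obtained by fixing two right variables. By Lemma 3.2 and Markov's inequality, each of these $O(n^2)$ conditions fails with probability $O(n^{-4})$. Hence $|\mathcal G|\ge2^{|L|}/65$.

Let $\mathbf 1_v$ be the right assignment that sets only $v$ to 1. The first part of the label of $l$ records $\theta(l\cdot0)$ and the values $\theta(l\cdot\mathbf 1_v)-\theta(l\cdot0)$ for $v\in(J\cap R)\cup\{y_s\}$. Each is taken modulo 1 and rounded down to a multiple of $1/1000$.

Suppose $l,l'$ have the same label and subfunction. Put $\delta(r)=\theta(l'\cdot r)-\theta(l\cdot r)$, represented in $(-1/2,1/2]$. Products of two right variables cancel, so $\delta$ is affine modulo 1.

*The function $\delta$ is affine over the reals.* Suppose $r$ follows the pattern on $J\cap R$ and has $y_s=0$. The outputs at $r$ and $r+\mathbf 1_{y_s}$ confine the phase at $r$ to an arc of length at most $1/4+1/64$. This arc is the same for $l$ and $l'$, so $|\delta(r)|\le1/4+1/64$. Any right assignment can be brought to this form by changing at most seven variables, and by the label each change moves $\delta$ by less than $1/1000$ modulo 1. Thus $|\delta(r)|<0.28$ for all $r$, and $|\delta(0)|<0.001$. If $r_v=0$, then
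$$\delta(r+\mathbf 1_v)-\delta(r)-\delta(\mathbf 1_v)+\delta(0)$$
is an integer of absolute value less than 1, so it vanishes. We may therefore write $\delta=d_0+\sum_{v\in R}d_v\chi_v$, with real coefficients and $\chi_v(r)=(-1)^{r_v}$.

*The coefficients are small.* Let $M$ be their largest absolute value. Since the outputs agree and $|\delta|<0.28$, we have $\delta(r)\ge-\varepsilon$ when $\theta(l\cdot r)\in I^+$, and $\delta(r)\le\varepsilon$ when $\theta(l\cdot r)\in I^-$. Let $W^+,W^-$ be the indicators of these two events. By (5),
$$|\mathbb E_r[W^\pm\chi]-\varepsilon\,\mathbb E_r\chi|\le\eta\varepsilon$$
for every product $\chi$ of at most two of the $\chi_v$. For $\sigma\in\{1,-1\}$, expanding into at most $2n$ terms gives
$$\big|\mathbb E_r[W^\pm(1+\sigma\chi_v)\delta]-\varepsilon(d_0+\sigma d_v)\big|\le\varepsilon M/10 .$$
The weight $W^\pm(1+\sigma\chi_v)$ is nonnegative and has mean at most $1.1\varepsilon$. So the expectation above is at least $-1.1\varepsilon^2$ for $W^+$ and at most $1.1\varepsilon^2$ for $W^-$. It follows that $|d_0|+|d_v|\le1.1\varepsilon+M/10$ for all $v$. Hence $M\le2\varepsilon$, which proves the first assertion.

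*The windows agree.* Let $X,X'$ be the values of $x$ under $l\cdot0$ and $l'\cdot0$. For $y_j\in R$,
$$\|(X'-X)2^{j-m}\|=\|\delta(\mathbf 1_{y_j})-\delta(0)\|\le4\varepsilon .$$
Read the digits of $X$ and $X'$ in the window of $y_j$ as $q$-bit numbers, with zeros at positions outside $[0,n)$. These numbers differ by at most $4n^6+1$ modulo $2^q$. So they are equal if their lowest $p=\lceil7\log_2n\rceil$ digits agree.

List the windows of $R_y$ from lowest to highest. Add to the label the lowest $p$ digits of the first window, and of each window whose lowest $p$ positions are not all in the preceding window. Such a window is shifted from its predecessor by more than $q-p$, so only $O(\log n)$ bits are added. By induction along the list, $X$ and $X'$ agree on all the windows. Do the same with the rows exchanged. Then $l$ and $l'$ agree on $L\cap N(R)=L\setminus U$. ∎

We can now conclude the lower bound.

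**Theorem 3.4.** Let $n$ be a sufficiently large multiple of 9, and let $f=\mathrm{Mul}^n_{11n/9-1}$. For every set $R$ of $2n/3+6\gamma$ variables, $\mathrm{Width}(R;f)\ge2^{4n/3}/n^{O(1)}$. Consequently
$$|\mathcal B(f)|\ge2^{4n/3}/n^{O(1)}.$$

*Proof.* Divide $\mathcal G$ into classes by label and subfunction. Let $z'$ be a $U$-resampling of $z$. By Lemma 3.3 and Claim 2, the number of ordered pairs $(l,l')$ in a common class is at most
$$2^{|L|+|U|}\Pr\big[\|\theta(z)-\theta(z')\|\le2n\varepsilon\big]\lesssim2^{|L|}.$$
By the Cauchy–Schwarz inequality, there are at least $|\mathcal G|^2/(n^{O(1)}2^{|L|})$ classes. Each subfunction accounts for at most $n^{O(1)}$ classes, and $|L|=4n/3-O(\log n)$. This proves the width bound. For the size bound, apply Lemma 2.1 to the last $2n/3+6\gamma$ variables of any ordering. ∎

### 3.2 An upper bound

Now let $n\ge1$ and $0\le k<2n$ be arbitrary, and put $m=k+1$. For $1\le p\le n$, the last $2p$ variables of $\pi_0$ form the set
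$$R_p=\{x_{n-p},\dots,x_{n-1},\,y_0,\dots,y_{p-1}\}.$$

**Lemma 3.5.** $\mathrm{Width}(R_p;\mathrm{Mul}^n_k)\le4\cdot2^{n+p}+8\cdot2^{4p}$.

*Proof.* Write $x=a+2^{n-p}u$ and $y=2^pb+v$, where $0\le a,b<2^{n-p}$ and $0\le u,v<2^p$. The left assignment is $(a,b)$, and the phase is $c+\varphi_{uv}$ with
$$c=\frac{2^pab}{2^m},\qquad\varphi_{uv}=\frac{2^nbu+(a+2^{n-p}u)v}{2^m}.$$
We let $c$ be an arbitrary point of the circle, which can only increase the count. For fixed $a,b$, each of the $4^p$ outputs changes twice as $c$ goes around the circle, so at most $2\cdot4^p$ functions arise. If $m\le n$, then $\varphi_{uv}\bmod1$ does not depend on $b$, and the width is at most $2\cdot2^{n+p}$.

Let $m=n+s$ with $s\ge1$. In $\varphi_{uv}$ we may reduce $b$ modulo $2^s$, so assume $b<\min(2^s,2^{n-p})$. The case $a=0$ gives at most $2\cdot2^{n+p}$ functions.

For $a>0$, fix $b$ and let $(a,c)$ range over the real cylinder $(0,2^{n-p})\times\mathbb R/\mathbb Z$. The equations $c+\varphi_{uv}\equiv0\pmod{1/2}$ define at most $2\cdot4^p$ lines on it. The function of $(u,v)$ is constant on each open cell of this arrangement. Every function occurs on some open cell, because a small increase of $c$ changes no output. Sweeping in the direction of $a$ shows that the number of cells is at most $2\cdot4^p$ plus the number of crossings of pairs of lines. The first term sums over $b$ to at most $2\cdot2^{n+p}$.

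We count the crossings for all $b$ together. Lines with the same $v$ are parallel. So the total is at most the number of tuples $(b,a,u,v,u',v')$ with $v\ne v'$ and $\varphi_{uv}\equiv\varphi_{u'v'}\pmod{1/2}$. Put
$$d=u-u',\qquad d'=v-v',\qquad Y=2^pb+v,\qquad \xi=u'+a/2^{n-p}.$$
These four numbers determine the tuple. They satisfy $d'\ne0$, $0\le Y<2^{s+p}$ and $0<\xi<2^p$, and the crossing condition becomes
$$dY+d'\xi\equiv0\pmod{2^{s+p-1}}.$$
There are fewer than $4\cdot4^p$ pairs $(d,d')$. Fix one, and let $D=\gcd(d,2^{s+p-1})$. Then $|d'|\xi$ is a positive multiple of $D$ below $4^p$, so $\xi$ has at most $4^p/D$ values. Each value allows $2D$ values of $Y$. Hence there are at most $8\cdot2^{4p}$ crossings. ∎

**Theorem 3.6.** For all $n\ge1$ and $0\le k<2n$,
$$|\mathcal B_{\pi_0}(\mathrm{Mul}^n_k)|\le76\cdot2^{4n/3}+2 .$$

*Proof.* Let $W_p=\mathrm{Width}(R_p;\mathrm{Mul}^n_k)$. At most $W_p$ nodes test $x_{n-p}$, and at most $2W_p$ test the next variable $y_{p-1}$. For $p\le n/3$, Lemma 3.5 gives $W_p\le12\cdot2^{n+p}$. For $p>n/3$, counting left assignments gives $W_p\le2^{2n-2p}$. Summing the two geometric series gives at most $3(24+4/3)2^{4n/3}$ non-sink nodes. ∎

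## 4 Analysis of the output bits

Theorem 3.4 passes to other lengths and other bits by restriction.

**Lemma 4.1.** For $n\ge2$ and $0\le k<2n$,
$$|\mathcal B(\mathrm{Mul}^n_k)|\ge 2^{\min\{12k/11,\ 12(2n-k)/7\}}/n^{O(1)}.$$

*Proof.* Let $n'$ be the largest multiple of 9 not exceeding $\min\{9(k+1)/11,\ 9(2n-k-1)/7\}$. If $n'$ is bounded, there is nothing to prove. Otherwise put $k'=11n'/9-1$. Then $0\le k-k'\le2(n-n')$, so $k=k'+s_1+s_2$ with $0\le s_1,s_2\le n-n'$. Restricting the operands to $2^{s_1}x'$ and $2^{s_2}y'$, for $n'$-bit numbers $x',y'$, turns $\mathrm{Mul}^n_k$ into $\mathrm{Mul}^{n'}_{k'}$. Restriction does not increase OBDD-size, so Theorem 3.4 applies. ∎

**Corollary 4.2.** For all $n\ge2$,
$$\frac{2^{4n/3}}{n^{O(1)}}\le|\mathcal B(\mathrm{Mul}^n_{\lfloor11n/9\rfloor})|\le\min_\pi\max_k|\mathcal B_\pi(\mathrm{Mul}^n_k)|\le76\cdot2^{4n/3}+2 .$$
The smallest shared OBDD, with one root for each of the $2n$ outputs, has size between $2^{4n/3}/n^{O(1)}$ and $O(n2^{4n/3})$.

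*Proof.* Combine Lemma 4.1 and Theorem 3.6. A shared OBDD contains an OBDD for each output, and the union of the $2n$ diagrams under $\pi_0$ is a shared OBDD. ∎

For every fixed $\alpha\in(1.1,\,1.3)$, the exponent in Lemma 4.1 for $k=\lfloor\alpha n\rfloor$ exceeds $6n/5$ by $\Omega(n)$. By the upper bound of [1], each of these bits needs exponentially larger OBDDs than the middle bit.

## 5 Conclusion

We determined the OBDD-size of the hardest output bit of integer multiplication, and of the whole multiplier, up to a polynomial factor. The matching exponent is $4n/3$, and reading the operands in opposite directions attains it.

We did not optimize the polynomial factor in the lower bound, and we do not know whether it can be removed. For bits $\lfloor\alpha n\rfloor$ with $\alpha\ne11/9$, our upper and lower bounds do not match. Our proof also uses one partition for all inputs, so it does not cover general read-once branching programs.

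## Appendix A. Proofs of Claims 1, 2 and 3

### A.1 Proof of Claim 1

Let $T$ be a nonempty set in one row. Its windows are distinct translates of an interval of length $q$. If $T$ has no low variable, their top elements lie in $[t,n)$. If it has no high variable, their bottom elements lie in $[1,m-q]$. Counting these elements and the rest of an extreme window gives
$$|N(T)|-|T|\ge\begin{cases}t&\text{if $T$ has no low variable,}\\ q-t-1&\text{if $T$ has no high variable,}\\ q-1&\text{if $T$ has neither.}\end{cases}\tag{6}$$

A variable of the other row with index $i$ and no neighbor in $T$ *splits* $T$ into
$$T^<=\{j\in T:i+j<m-q\},\qquad T^>=\{j\in T:i+j\ge m\}.$$
The set $T^<$ has no high variable, and its neighbors have indices above $i$. The set $T^>$ has no low variable, and its neighbors have indices below $i$.

**Step 1.** *Let $2t\le q\le2n/3$, $g=2n/3-q$ and $U=U_q$. If $|U|\ge q-\gamma$, then $|R\cap Z_1|<g$ or $|R\cap Z_2|<g$.*

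Suppose both sets have at least $g$ elements. Note that $g\le t\le q-t$. The number $\Sigma$ of variables outside $R\cup U$ is at most $q+2g-5\gamma$. We derive the contradiction $\Sigma\ge q+2g-\gamma-2$.

*Case 1: $U$ contains an edge $x_iy_j$.* Split $R_x$ by $y_j$ and $R_y$ by $x_i$. Put $R_1=R_x^<\cup R_y^>$ and $R_2=R_x^>\cup R_y^<$. The set $N[R_1]$ has $x$-indices below $i$ and $y$-indices above $j$, and the reverse holds for $N[R_2]$. So these sets are disjoint, and
$$\Sigma\ge|N(R_1)\setminus R_1|+|N(R_2)\setminus R_2| .$$
Also $R_s\supseteq R\cap Z_s$, so $|R_s|\ge g$ for $s=1,2$. By (6), the term for $R_s$ is at least $q-1$ if $R_s$ meets both rows, and at least $|R_s|+t-1$ if it meets exactly one.

If one $R_s$ is empty, then $g=0$ and the other is $R$, so $\Sigma\ge q-1=q+2g-1$. Otherwise
$$\Sigma\ge\min(2q,\ q+g+t,\ |R|+2t)-2\ge q+2g-2 .$$

*Case 2: $U$ contains no edge and meets both rows.* Now $N(U)$ avoids $R\cup U$. Each of $U_x,U_y$ is split by any element of the other. So (6) gives $\Sigma\ge|N(U)|\ge|U|+2t-2$, which suffices.

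*Case 3: $U$ lies in one row,* say the $x$-row. Since $|U|+|R|>n$, the set $R_y$ is nonempty. Each sum $i+j$ with $i\in U$ and $j\in R_y$ is below $m-q$ or at least $m$.

If both kinds of sum occur, then either some variable of $R_y$ splits $U$ into two nonempty parts, or $U$ has neither low nor high variables. In both situations (6) gives $\Sigma\ge|U|+q-1$.

If all sums are below $m-q$, let $u=\max U\ge t$. Then $R_y\subseteq[0,m-q-u)$, so $R\cap Z_1$ consists of low $x$-variables. Hence $u+1\ge|U|+g$. Counting in the $y$-row gives $\Sigma\ge u+q-t\ge|U|+g+t-1$.

If all sums are at least $m$, let $u=\min U\le m-q$. Then $R_y\subseteq[m-u,n)$, so $R\cap Z_2$ consists of high $x$-variables. Hence $n-u\ge|U|+g$, and $\Sigma\ge m-u\ge|U|+g+t$.

Each of these three bounds suffices, and Step 1 follows.

**Step 2.** *The last inequality of (3) holds for every $q$ in the allowed range.*

Let $\nu\le q$ be the least counterexample. Since $|U[m-\nu,n)|\le2(\nu-t)^+$, we have $\nu>2t$. By minimality, both variables of index $m-\nu$ belong to $U$. Their windows contain $[0,\nu)$, so all $4t$ variables of index below $2t$ lie in $L$. As $m-\nu\ge2t$, we get $|U[m-\nu,n)|\le|L|-4t\le2t$, a contradiction.

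**Step 3.** *Choice of $q$.*

Call $q$ *admissible* if the first two conditions of (3) hold. The value $2n/3$ is admissible: Step 1 with $g=0$ gives $|U|<q$, and $2(t-\mu)^+\le q-\mu$. Let $q$ be the least admissible value that is at least $n/3-\gamma$. If (a) fails, then $q-1$ is not admissible. There are two possible reasons.

Suppose first that $|U_{q-1}[0,t-\mu)|\ge q-\mu$ for some $0\le\mu<t$. Then $\mu\le2t-q$, so
$$\kappa\le\mu+O(1)\le t/2+\gamma+O(1).$$
Each row contains at least $q-t\ge2$ low variables of $U_{q-1}$. A low variable of positive index is adjacent in $G_{q-1}$ to every variable of the other row with index at least $m-q$. Hence $R$ has no high variable. Moreover, $R$ has at most $2t-q$ low $x$-variables. Deleting them leaves an oriented set of size at least $q+t+6\gamma$, so (b) holds.

Suppose instead that $|U_{q-1}|\ge q$, so $\kappa=O(1)$. If $q\ge2t$, Step 1 shows that $R\setminus Z_1$ or $R\setminus Z_2$ has at least $q+6\gamma$ elements, and (b) holds.

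If $q<2t$, divide $R$ into $R\cap Z_1$, $R\cap Z_2$ and the rest, and discard a smallest part. At least $2|R|/3=2t+4\gamma$ variables remain. If one of the first two parts was discarded, the remaining set is oriented and (b) holds. Otherwise take those two parts as $S_1,S_2$, the larger one first. Both are oriented. The set $N[Z_1]$ has $x$-indices in $[0,q)$ and $y$-indices in $[n-q,n)$, and the reverse holds for $N[Z_2]$. Since $2q<n$, these sets are disjoint, and (c) holds. ∎

### A.2 Proof of Claim 2

Put $a=x'-x$ and $b=y'-y$, so that $x'y'-xy=xb+ya+ab$. We first remove the dependence between $(x,y)$ and $(a,b)$.

Since $N(U)$ avoids $R$, the set $U\cap N(U)=N(U)\setminus N(R)$ is a disjoint union of $O(1)$ intervals $I$, each within one row. Read the bits of $z'$ and $z$ on $I$ as $|I|$-bit numbers, and let $\rho_I$ be their difference modulo $2^{|I|}$. These residues are uniform and independent of each other and of $z$.

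Condition on all $\rho_I$ and on the bits of $z,z'$ outside $N(U)$. The bits of $z$ in $N(U)$ remain uniform. The actual difference on $I$ is the representative of $\rho_I$ in either $[0,2^{|I|})$ or $(-2^{|I|},0]$. By a union bound over $O(1)$ possibilities, we may fix this choice in advance for each $I$. From now on, $a,b$ denote the resulting numbers, which are determined by the conditioning. They have the form
$$a=\sum_{i\in U_x}a_i2^i,\qquad b=\sum_{j\in U_y}b_j2^j .$$
Given only the bits of $z$ outside $N(U)$, these digits are independent, and each is uniform on $\{0,1\}$ or on $\{0,-1\}$. Our estimates for $a,b$ below hold for each value of those bits.

With $a,b$ fixed, replace the bits of $z$ outside $N(U)$ by fresh bits. As in (2), this changes $(xb+ya)/2^m$ by at most $2n2^{-q}$ modulo 1. So the probability in the claim is at most $O(\lambda+n)$ times the expectation of
$$Q(a,b)=\sup_\xi\ \Pr_{x,y}\big[\|(xb+ya)/2^m-\xi\|\le2^{-q}\big],$$
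where $x,y$ are now independent of $a,b$.

Majorize the arc by a Fejér kernel of degree $H$, scaled to have coefficients $O(2^{-q})$. Majorize the distributions of $x$ and $y$ by a constant times the weight
$$w(s)=2^{-n-1}\left(\frac{\sin(\pi s/2^{n+1})}{\pi s/2^{n+1}}\right)^2,\qquad s\in\mathbb Z .$$
By Poisson summation, $\sum_sw(s)e(\xi s)=(1-2^{n+1}\|\xi\|)^+$. Hence
$$Q(a,b)=O(2^{-q})\cdot\#\{h:|h|\le H,\ |ha|_m<2^t,\ |hb|_m<2^t\}.$$
Put $p_x(h)=\Pr[|ha|_m<2^t]$ and $p_y(h)=\Pr[|hb|_m<2^t]$. It remains to prove
$$\sum_{|h|\le H}p_x(h)p_y(h)\lesssim2^{q-|U|}.\tag{7}$$

The term $h=0$ equals $1\le2^{q-|U|}$. For $h\ne0$, let $\nu=\nu(h)$ and $\mu=\lfloor\log_2|h|\rfloor$. By symmetry, assume that $R$ contains some $y_j$. Its window avoids $U_x$, so $a=a'+a''$ with $|a'|<2^{m-q-j}$ and $2^{m-j}\mid a''$.

Suppose $ha\equiv c\pmod{2^m}$ with $|c|<2^t$. Both $|ha'|$ and $|c|$ are below $2^{m-j-1}$, so reduction modulo $2^{m-j}$ gives $ha'=c$. Thus $|a'|<2^{t-\mu}$ and $2^{m-\nu}\mid a''$. In particular, $a$ is within $2^{t-\mu}$ of a multiple of $2^{m-\nu}$. Up to a fixed translation, $a$ has uniform binary digits on $U_x$. This condition leaves $O(1)$ possibilities for the string of digits in $[t-\mu,m-\nu)$. Therefore
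$$p_x(h)=O\big(2^{-|U_x\cap[t-\mu,\,m-\nu)|}\big).\tag{8}$$

The corresponding bound for $p_y(h)$ holds in three situations:

- if $R_x\ne\emptyset$, by the same argument;
- if $\nu\ge t$, since $|hb|_m<2^t$ then forces $2^{m-\nu}\mid b$;
- if $|h|\le2^{t-1}$, since $|hb|_m<2^t$ then forces $|b|<2^{t-\mu}$.

There are $O(2^{\mu-\nu})$ integers $h$ with given $(\mu,\nu)$. By (3), those covered by these situations contribute at most a constant times
$$2^{\mu-\nu}\,2^{-|U|+|U[0,t-\mu)|+|U[m-\nu,n)|}\le2^{q-|U|}.$$
There are $O(n^2)$ pairs $(\mu,\nu)$.

The remaining $h$ have $\nu<t$ and $\mu\ge t-1$, so (8) gives $p_x(h)=O(2^{-|U_x|})$. Each value of $b$ has probability at most $2^{-|U_y|}$, so Lemma 3.1 gives $\sum_{0<|h|\le H}p_y(h)\lesssim2^{q-|U_y|}$. This proves (7). ∎

### A.3 Proof of Claim 3

By symmetry, assume $S_x\subseteq[t,n)$ and $B:=S_y\subseteq[0,m-q)$. Put $\nu=\nu(h)$. Let $A=S_x\cap[0,m-\nu)$ if this set has at least $g$ elements, and let $A=\emptyset$ otherwise. In both cases
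$$|A|+|B|\ge|S|-(\nu-t)^+-g.\tag{9}$$
By Jensen's inequality,
$$\Phi_S(h)\le\Phi_{A\cup B}(h)=\mathbb E\,e\big(h(xy-x'y')/2^m\big),$$
where $z'$ is an $(A\cup B)$-resampling of $z$. Put $b=y-y'$, so $|hb|<2^{m-1}$. For $A'\subseteq A$, define
$$F_{A'}(y)=\prod_{i\in A'}\frac{1+e(hy2^{i-m})}2 .$$
The subset sums of $\{h2^i:i\in A'\}$ are multiples of $2^t$ and are distinct modulo $2^m$. Since $y$ is uniform modulo $2^{m-t}$, orthogonality gives
$$\mathbb E|F_{A'}(y)|^2=2^{-|A'|}.\tag{10}$$
We divide the expectation into three parts.

*Case 1: $y=y'$.* By (10), the contribution is $2^{-|A|-|B|}$.

*Case 2: $y\ne y'$ and $x=x'$.* Each value of $b$ has probability at most $2^{-|B|}$. Averaging over $x$ and using (1), the contribution has absolute value at most
$$2^{-|A|-|B|}\sum_{0<|b|<2^n}\frac{2^t}{|hb|}\lesssim2^{-|A|-|B|}\frac{2^t}{|h|}.$$
By (9), Cases 1 and 2 are covered by the first term of the claim.

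*Case 3: $y\ne y'$ and $x\ne x'$.* This case occurs only if $|A|\ge g$. Let $i$ be the lowest position where $x,x'$ differ, and let $j$ be the highest position where $y,y'$ differ. We treat each of the at most $n^2$ pairs $(i,j)$ separately.

Suppose $i+j<m-1-\nu$. The position $j^*=m-1-\nu-i$ is above $j$, and it is below $n$ because $i\ge t$. Flipping the common bit of $y,y'$ at $j^*$ preserves $(i,j)$ and changes $h(xy-x'y')/2^m$ by $1/2$ modulo 1. So the contribution is zero.

Suppose $i+j\ge m-1-\nu$, and put $A'=\{i'\in A:i'>i\}$. The lowest differing position equals $i$ with probability $2^{-|A\setminus A'|}$. Fix $y,y'$, and average over the common bits of $x,x'$ below $i$ and over their independent bits in $A'$. By (1), the result has absolute value at most
$$\frac{2^{m-i-1}}{|hb|}\,|F_{A'}(y)F_{A'}(y')|\le\frac{2^\nu}{|h|}\cdot\frac{2^j}{|b|}\cdot\frac{|F_{A'}(y)|^2+|F_{A'}(y')|^2}2 .$$

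Let $s$ be the number of consecutive positions directly below $j$ at which the digit difference of $y,y'$ is opposite to that at $j$. Then $|b|\ge2^{j-s-1}$. Given $y$, a particular value of $s$ has probability at most $2^{-s}$, since $y'$ must differ from $y$ at $s$ prescribed positions. Thus, for every $y$,
$$\mathbb E_{y'}\big[\,1[\text{the highest differing position is }j]\cdot2^j/|b|\,\big]\le2n .$$
By the symmetry between $y$ and $y'$ and by (10), the pair $(i,j)$ contributes at most $2n\,2^{-|A|}2^\nu/|h|$ in absolute value. Since $|A|\ge g$, Case 3 is covered by the second term of the claim. ∎
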